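\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\UU}{\mathbb U}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Kelvin-Voigt damping and time-varying delay]{Decay rates for an elastic-viscoelastic string with localized Kelvin-Voigt damping and a time-varying internal delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wave equation; Kelvin-Voigt damping; Time-varying delay; Polynomial stability; Doppler effect.}
\subjclass[2020]{35L05, 35B35, 35B40, 93D20}

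\begin{document}

\begin{abstract}
We consider a string that carries, on an inner interval, the viscous stress $\delta_1U_{xt}(x,t)+\delta_2U_{xt}(x,t-\tau(t))$. For a constant delay and $|\delta_2|<\delta_1$, the energy of regular solutions is known to decay like $t^{-4}$, as it does without delay. We show that a variable delay can lower this exponent although the system remains dissipative. Let $\tau\in W^{2,\infty}$ have a positive lower bound, let $0<m\le 1-\tau'\le\Lambda$ with $\Lambda>1$, let $0<|\delta_2|<\sqrt m\,\delta_1$, and put $\gamma=\log(\delta_1/|\delta_2|)/\log\Lambda$. We prove decay of type $t^{-p}$ whenever $p\le4$ and $p<2+4\gamma$. If $|\delta_2|\le\varepsilon_0\sqrt m\,\delta_1$, where $\varepsilon_0$ depends only on the undelayed string, the last condition improves to $p<3+4\gamma$. In this range, $\min\{4,3+4\gamma\}$ is the exact decay exponent for an explicit class of smooth periodic delays, and every number in $(3,4]$ occurs.
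\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A wave of high frequency $\lambda$ that meets the edge of a Kelvin-Voigt material is almost totally reflected. It loses a fraction of order $\lambda^{-1/2}$ of its energy, and so it survives for a time of order $\lambda^{1/2}$. A constant delay in the material law does not change frequencies, but a delay $\tau(t)$ multiplies them by the Doppler factor $1-\tau'(t)$. It may therefore move energy to frequencies at which the damping is weak.

In this paper we measure this effect for the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
U_{tt}-\big[\kappa U_x+\chi_{(\alpha,\beta)}\big(\delta_1U_{xt}(x,t)+\delta_2U_{xt}(x,t-\tau(t))\big)\big]_x=0,&(x,t)\in(0,L)\times(0,\infty),\\[2pt]
U(0,t)=U(L,t)=0,&t>0,\\[2pt]
(U,U_t)(x,0)=(U_0(x),U_1(x)),&x\in(0,L),\\[2pt]
U_{xt}(x,t)=f_0(x,t),&(x,t)\in(\alpha,\beta)\times(-\tau(0),0).
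\end{array}\right.
\end{equation}
Here $0<\alpha<\beta<L$, $\delta_1>0$ and $\delta_2\in\R$. The coefficient $\kappa$ takes positive constant values $\kappa_1,\kappa_2,\kappa_3$ on $(0,\alpha)$, $(\alpha,\beta)$, $(\beta,L)$. We assume that, for some constants $\tau_0>0$ and $0<m\le1<\Lambda$,
\begin{equation}\tag{H}
\tau\in W^{2,\infty}(\R),\qquad \tau\ge\tau_0,\qquad m\le1-\tau'\le\Lambda,\qquad 0<q:=\frac{|\delta_2|}{\delta_1}<\sqrt m,
\end{equation}
and we set
\[
\gamma=\frac{\log(1/q)}{\log\Lambda}>0 .
\]

Let us recall what is known. In 1998, Liu and Liu \cite{LL} showed that a string with discontinuous local Kelvin-Voigt damping is not exponentially stable. The optimal energy decay rate without delay is $t^{-4}$ (see \cite{Alves,GNW2}; see also \cite{HLZ} for degenerate coefficients and \cite{BS} for higher dimensions). In 2006, Nicaise and Pignotti \cite{NP} proved that a frictional or boundary feedback still stabilizes the wave equation when a delayed term of smaller weight is added. Exponential stability for global Kelvin-Voigt damping with a constant delay was obtained in \cite{MFD,ADP}. In 2020, Ghader, Nasser and Wehbe studied System \eqref{sys} with constant $\tau$ and obtained the rate $t^{-4}$ for $|\delta_2|<\delta_1$ \cite[Theorem 3.2]{GNW}. This is the closest earlier result. Akil, Badawi and Wehbe \cite{ABW} then treated coupled strings, again with a constant delay. These two papers use the theorem of Borichev and Tomilov \cite{BT}, which requires an autonomous equation.

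Turning to variable delays, in 2009 Nicaise, Valein and Fridman \cite{NVF} considered a string with the boundary feedback
\[
u_x(L,t)=-\mu_1u_t(L,t)-\mu_2u_t(L,t-\tau(t)).
\]
They proved exponential stability when $\tau'\le d<1$ and $\mu_2<\sqrt{1-d}\,\mu_1$. The last inequality in (H) is their condition, with $m=1-d$. Conditions of this kind have since been used for viscoelastic equations with global dissipation \cite{WLiu,Feng}. They relate the gain to the speed at which the delay increases, and the speed at which it decreases does not enter. We know of no decay rate for System \eqref{sys} with a non-constant delay.

We ask whether the rate $t^{-4}$ survives under (H). The answer is no in general, and it depends on the speed at which the delay \emph{decreases}. Under (H), and for regular data, we prove the following.
\begin{enumerate}
\item[1.] The energy is $O(t^{-p})$ for all $p\le4$ with $p<2+4\gamma$. In particular, the rate $t^{-4}$ holds if $q\Lambda^{1/2}<1$.
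\item[2.] If $q\le\varepsilon_0\sqrt m$, the energy is $O(t^{-p})$ for all $p\le 4$ with $p<3+4\gamma$. The constant $\varepsilon_0$ does not depend on $\tau$, $m$ or $\Lambda$.
\item[3.] No delay gives a uniform rate with $p>4$. For the smooth periodic delays of hypothesis (H1) below, some regular solution is not $O(t^{-p})$ for any $p>3+4\gamma$.
\end{enumerate}
Thus, for these periodic delays and $q\le\varepsilon_0\sqrt m$, the exact exponent is $\min\{4,3+4\gamma\}$. The rate $t^{-4}$ then holds if $q\Lambda^{1/4}<1$ and fails if $q\Lambda^{1/4}>1$. We do not decide the endpoint $p=3+4\gamma$, nor the exact exponent when $q>\varepsilon_0\sqrt m$ and $\gamma<1/2$.

The number $3+4\gamma$ has a simple explanation. At each passage through the delay, a well-timed pulse of strain rate is multiplied by $q$ and compressed by $\Lambda$. Put $R=\Lambda^J$, and place the pulse within a distance $R^{-1/2}$ of the interface. Inertia is negligible until the $J$-th passage. At that moment a wave of frequency $R$ and energy $q^{2J}\Lambda^{-J}R^{-1/2}=R^{-3/2-2\gamma}$ enters the elastic part, and it stays there until $t\approx R^{1/2}$.

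Repeated compression along a periodic orbit of $t\mapsto t-\tau(t)$ is known for ordinary delay equations. It is the resonant Doppler effect of M\"uller-Bender, Otto and Radons \cite{MOR}, and it underlies the non-analyticity results of Mallet-Paret and Nussbaum \cite{MPN}. Our use of frequency domain bounds after a cut-off in time follows an idea of Burq and Zworski \cite{BZ}.

In Section \ref{S2} we prove well-posedness and the upper bounds (Theorem \ref{Tpoly}). Section \ref{S3} contains the lower bounds (Theorems \ref{Tfour} and \ref{Tlow}) and the exact exponent (Corollary \ref{Cor}). Appendix \ref{App} collects the facts on weighted Sobolev spaces that we use.

\section{Wave equation with local Kelvin-Voigt damping and time-varying internal delay}\label{S2}

Put $I=(\alpha,\beta)$, $\ell=\beta-\alpha$, $\HH=H^1_0(0,L)\times L^2(0,L)$, $\tau_1=\sup\tau$ and
\[
\theta(t)=t-\tau(t),\qquad Sf=f\circ\theta .
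\]
Functions are complex valued, $\|\cdot\|$ is the $L^2$ norm in $x$ or an operator norm, and $\jb{t}=(1+t^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the data and of the large parameters. Let $h=U_{xt}|_I$ be the strain rate, with $h=f_0$ for $t<0$. The energy of System \eqref{sys} is
\[
E(t)=\frac12\int_0^L\big(|U_t|^2+\kappa|U_x|^2\big)dx+\frac{\delta_1}2\int_{\theta(t)}^t\|h(s)\|^2ds .
\]

\subsection{Well-posedness of the problem}
Let $\DD$ be the space of regular data $\UU_0=(U_0,U_1,f_0)$, defined by
\begin{gather*}
U_0,U_1\in H_0^1(0,L),\qquad f_0\in H^1(\theta(0),0;L^2(I)),\qquad f_0(0)=U_1'|_I,\\
\sigma_0:=\kappa U_0'+\chi_I\big(\delta_1U_1'+\delta_2f_0(\theta(0))\big)\in H^1(0,L).
\end{gather*}
The norm $\|\UU_0\|_\DD$ is the sum of these four $H^1$ norms. For constant $\tau$, this is the domain of the generator with its graph norm. (We do not impose the zero mean condition on $I$ used in \cite{GNW}.)

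\begin{Proposition}\label{Pwp}
Assume {\rm(H)}. For $(U_0,U_1)\in\HH$ and $f_0\in L^2(\theta(0),0;L^2(I))$, System \eqref{sys} has a unique solution with $(U,U_t)\in C([0,\infty);\HH)$ and $h\in L^2_{\rm loc}([0,\infty);L^2(I))$. Its energy is non-increasing, and
\begin{equation}\label{diss}
\int_t^\infty\big(\|h\|^2+\|Sh\|^2\big)ds\lesssim E(t).
\end{equation}
If $\UU_0\in\DD$, then
\begin{equation}\label{short}
\|(U,U_t)\|_{C^1([0,\tau_0];\HH)}+\|h\|_{H^1(\theta(0),\tau_0;L^2(I))}\lesssim\|\UU_0\|_\DD .
\end{equation}
\end{Proposition}

\begin{proof}
Consider the forced system without delay
\begin{equation}\label{forced}
U_{tt}-\sigma_x=F,\qquad\sigma=\kappa U_x+\chi_I(\delta_1U_{xt}+g),\qquad U(0,t)=U(L,t)=0 .
\end{equation}
For $g$ and $F$ square integrable on bounded time intervals, the standard energy method gives a unique solution in the stated class, and
\[
\frac12\frac d{dt}\int_0^L(|U_t|^2+\kappa|U_x|^2)dx=-\delta_1\|h\|^2-\operatorname{Re}(g,h)+\operatorname{Re}(F,U_t).
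\]
We take $F=0$ and $g=\delta_2Sh$, and solve on successive intervals of length $\tau_0$. On each of them $g$ is already known. Then
\[
E'=-\tfrac{\delta_1}2\|h\|^2-\delta_2\operatorname{Re}(Sh,h)-\tfrac{\delta_1}2\theta'\|Sh\|^2 .
\]
This form is uniformly negative definite because $q^2<m$, which gives \eqref{diss}. If $\UU_0\in\DD$, then $g=\delta_2Sf_0$ is in $H^1(0,\tau_0;L^2(I))$. On $[0,\tau_0]$, the function $U_t$ is then the solution of \eqref{forced} with forcing $g_t$ and data $(U_1,\sigma_0')$. Together with $f_0(0)=U_1'|_I$, this gives \eqref{short}.
\end{proof}

We will often cut off in time. If $\zeta(t)$ is smooth and vanishes for $t\le0$, then $\zeta U$ solves \eqref{forced} on $\R$, with stress $\zeta\sigma$ and with
\begin{equation}\label{cut}
g_\zeta=\delta_2\zeta Sh-\delta_1\zeta'U_x|_I,\qquad F_\zeta=2\zeta'U_t+\zeta''U .
\end{equation}

\subsection{Polynomial stability}

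\begin{Theorem}\label{Tpoly}
There is $\varepsilon_0\in(0,1)$, depending only on $\alpha,\beta,L,\kappa,\delta_1$, with the following property. Assume {\rm(H)}, let $0<p\le4$, and suppose that
\[
\text{\rm(i)}\quad p<2+4\gamma,\qquad\text{or}\qquad\text{\rm(ii)}\quad p<3+4\gamma\ \text{ and }\ q\le\varepsilon_0\sqrt m .
\]
Then there is $C>0$ such that
\begin{equation}\label{decay}
E(t)\le\frac C{t^p}\,\|\UU_0\|_\DD^2\qquad\text{for all }t>0,\ \UU_0\in\DD .
\end{equation}
\end{Theorem}

\begin{Remark}
If $|\tau'|\le d$ with $0<d<1$, and $q<\sqrt{1-d}$, we may take $\Lambda=1+d$. Then $q\Lambda^{1/2}<1$, and {\rm(i)} gives the rate $t^{-4}$. This includes constant delays with $q<1$.
\end{Remark}

The proof is divided into several lemmas. We first estimate the regularity in time of the stress at the two interfaces, and then convert this regularity into decay.

For $\lambda\in\R$, $g\in L^2(I)$ and $F\in L^2(0,L)$, consider the stationary form of \eqref{forced},
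\begin{equation}\label{stat}
-\lambda^2u-\sigma_x=F,\qquad\sigma=\kappa u_x+\chi_I(i\lambda\delta_1u_x+g),\qquad u\in H_0^1(0,L),
\end{equation}
and put
\[
z=i\lambda u,\qquad h=z_x|_I,\qquad b=(\sigma(\alpha),\sigma(\beta)),\qquad v=(-z(\alpha),z(\beta)).
\]
Let $\LL=-\partial_x^2$ on $I$ with Dirichlet conditions, and let $V_\mu=D(\LL^\mu)$, so that $V_0=L^2(I)$. Let $B:\C^2\to V_0$ send $b$ to the affine function with end values $b$. Finally, set
\[
N(\lambda)=i\lambda\big(\kappa_2+i\delta_1\lambda-\lambda^2\LL^{-1}\big)^{-1}.
\]

\begin{lemma}\label{Lsym}
{\rm(a)} Problem \eqref{stat} has a unique solution, and the solution operator is smooth in $\lambda\in\R$. Write $b=\Gamma(\lambda)g+\Gamma_0(\lambda)F$. Then
\begin{equation}\label{hform}
h=N\big(Bb-g+\LL^{-1}F_x\big).
\end{equation}
The operators $N$ and $G:=-N+NB\Gamma$ have norm at most $1/\delta_1$ on $V_0$.

{\rm(b)} For $0\le\mu<1/4$ and $l=0,1,2,\dots$,
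\[
\|N^{(l)}\|_{V_\mu\to V_\mu}\lesssim\jb\lambda^{-l},\qquad
\|N^{(l)}B\|_{\C^2\to V_\mu}\lesssim\jb\lambda^{\mu-\frac14},\qquad
\|B^*N^{(l)}\|_{V_\mu\to\C^2}\lesssim\jb\lambda^{-\mu-\frac14}.
\]

{\rm(c)} For large $|\lambda|$,
\begin{equation}\label{fact}
\Gamma=WPB^*N,\qquad\Gamma_0=W\Phi,\qquad v=Kb-B^*Ng+\Phi_0F .
\end{equation}
Here $P,\Phi$ and their first derivatives are bounded, $\|K\|\lesssim|\lambda|^{-1/2}$ and $\|\Phi_0\|\lesssim|\lambda|^{-1/4}$. On the intervals $I_n=(n-1,n+1)$ with $|n|$ large, the $2\times2$ matrix $W$ satisfies
\begin{equation}\label{W}
\|W\|_{L^\infty(I_n)}+\|W'\|_{L^1(I_n)}\lesssim|n|^{\frac12},\qquad
\|W\|_{H^a(I_n)}\lesssim|n|^{\frac14+\frac a2}\quad(0\le a\le1).
\end{equation}

{\rm(d)} For all $\lambda\in\R$,
\begin{gather}
\|(u,z)\|_\HH+\|h\|\lesssim|b|+\|g\|+\|F\|,\qquad |b|\lesssim\jb\lambda^{\frac14}\|g\|+\jb\lambda^{\frac12}\|F\|,\label{pt1}\\
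\jb\lambda^{\frac14}|v|\lesssim\jb\lambda^{-\frac14}|b|+\|g\|+\|F\| .\label{pt2}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1.} The operator $u\mapsto-\lambda^2u-((\kappa+i\lambda\delta_1\chi_I)u_x)_x$, from $H_0^1$ to $H^{-1}$, is a compact perturbation of a coercive operator, and it is coercive for $\lambda=0$. Let $\lambda\ne0$ and let $u$ be in its kernel. Testing with $\bar u$ and taking imaginary parts gives $u_x=0$ on $I$. Hence $\sigma=u=0$ on $I$. The Cauchy data at $\alpha$ and $\beta$ vanish, so $u=0$. The operator is therefore invertible for every $\lambda$, and its inverse is smooth in $\lambda$.

On $I$ we have
\[
i\lambda h=-\LL(\sigma-Bb)+F_x\ \text{ in }H^{-1}(I),\qquad i\lambda\sigma=(\kappa_2+i\delta_1\lambda)h+i\lambda g .
\]
Eliminating $\sigma$ gives \eqref{hform}. If $F=0$, then $h=Gg$, and testing \eqref{stat} with $\bar z$ gives $\delta_1\|h\|^2=-\operatorname{Re}(g,h)$. Thus $\|G\|\le1/\delta_1$.

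\textbf{Step 2.} Let $(e_k)_{k\ge1}$ be the sine basis of $L^2(I)$, so that $\LL^{-1}e_k=y_ke_k$ with $y_k=(\ell/k\pi)^2$. The eigenvalues of $N$ are
\[
n_k(\lambda)=\big(\delta_1+i(\lambda y_k-\kappa_2/\lambda)\big)^{-1},
\]
so $\|N\|\le1/\delta_1$. For $|\lambda|\ge1$ we have $|1/n_k|\asymp1+|\lambda|/k^2$ and $|\lambda^l(1/n_k)^{(l)}|\lesssim|1/n_k|$. For $|\lambda|\le1$, the number $\kappa_2+i\delta_1\lambda-\lambda^2y_k$ stays away from $0$, uniformly in $k$. Hence
\[
|n_k^{(l)}(\lambda)|\lesssim\jb\lambda^{-l}\frac{k^2}{k^2+\jb\lambda}.
\]
Part (b) follows, because $|B^*e_k|\lesssim1/k$ and
$\sum_kk^{2\pm4\mu}(k^2+\jb\lambda)^{-2}\lesssim\jb\lambda^{\pm2\mu-1/2}$.

\textbf{Step 3.} Let $z_I$ be the mean of $z$ on $I$. Integration by parts gives
\[
v=B^*h+z_I\,(-1,1),\qquad i\lambda\ell z_I=\sigma(\beta)-\sigma(\alpha)+\int_IF\,dx .
\]
With \eqref{hform} and (b), this gives the formula for $v$ in \eqref{fact}, with $\|\Phi_0\|+\|\Phi_0'\|\lesssim|\lambda|^{-1/4}$. Only the equations on $I$ were used, so we can compute $K$ by solving them with $g=F=0$ and $b$ prescribed. Put $Y=(\kappa_2+i\delta_1\lambda)^{-1/2}$ (principal branch) and $\varkappa=i\lambda Y$. Then $\sigma_{xx}=\varkappa^2\sigma$ and $z=\sigma_x/(i\lambda)$, whence
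\[
K=Y\begin{pmatrix}\coth\varkappa\ell&-1/\sinh\varkappa\ell\\-1/\sinh\varkappa\ell&\coth\varkappa\ell\end{pmatrix}.
\]
For large $|\lambda|$ we have $\operatorname{Re}Y\asymp|Y|\asymp|\lambda|^{-1/2}$ and $\operatorname{Re}\varkappa\asymp|\lambda|^{1/2}$. So $K-Y\,\mathrm{Id}$ and its derivative are $O(e^{-c\sqrt{|\lambda|}})$.

For $j=1,3$ let $c_j=\sqrt{\kappa_j}$, and put $T_1=\alpha/c_1$, $T_3=(L-\beta)/c_3$. In the elastic parts, the functions $w_\pm=z\pm\sigma/c_j$ solve
\begin{equation}\label{riem}
i\lambda w_\pm=\pm c_j\partial_xw_\pm+F,
\end{equation}
with $w_++w_-=0$ at $x=0$ and $x=L$. Integrating, we obtain $Pv+Qb=\Phi_1F$, where $\Phi_1,\Phi_1'$ are bounded and
\[
P=\operatorname{diag}\big(1+e^{-2i\lambda T_j}\big)_{j=1,3},\qquad Q=\operatorname{diag}\big(c_j^{-1}(1-e^{-2i\lambda T_j})\big)_{j=1,3}.
\]
Thus $(Q+PK)b=PB^*Ng+\Phi F$ with $\Phi=\Phi_1-P\Phi_0$. Up to an error that is $O(e^{-c\sqrt{|\lambda|}})$ together with its derivative, $Q+PK$ is diagonal with entries
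\[
d_j=2e^{-i\lambda T_j}\big(ic_j^{-1}\sin\lambda T_j+Y\cos\lambda T_j\big).
\]
We have $|d_j|\ge2\operatorname{Re}Y\,|\cos\lambda T_j|$ and $|d_j|\ge2(c_j^{-1}|\sin\lambda T_j|-|Y|)$. Hence
\[
|d_j|\gtrsim\rho_j:=|\lambda|^{-1/2}+|\sin\lambda T_j|,\qquad |d_j'|\lesssim1 .
\]
So $W=(Q+PK)^{-1}$ exists for large $|\lambda|$, with $\|W\|\lesssim\rho_1^{-1}+\rho_3^{-1}$ and $\|W'\|\lesssim\rho_1^{-2}+\rho_3^{-2}$. Since $\int_{I_n}\rho_j^{-2}\lesssim|n|^{1/2}$ and $\int_{I_n}\rho_j^{-4}\lesssim|n|^{3/2}$, we obtain \eqref{W} for $a=0,1$. The other values of $a$ follow by interpolation.

\textbf{Step 4.} For bounded $\lambda$, (d) follows from (a). For large $|\lambda|$, the bounds on $h$, $b$ and $v$ follow from \eqref{hform}, (b) and (c). On $I$ we have $u_x=h/(i\lambda)$ and $\|z\|\lesssim|v|+\|h\|$. In the elastic parts, \eqref{riem} gives $|w_\pm|\lesssim|v|+|b|+\|F\|$. This proves (d).
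\end{proof}

From now on, $N,G,\Gamma,\dots$ also denote the corresponding Fourier multipliers in $t$, with $\hat f(\lambda)=\int e^{-i\lambda t}f\,dt$. Suppose that $U$ solves \eqref{forced} on $\R$, that $(U,U_t)$ is bounded in $\HH$, and that $g,F$ are square integrable. Then $\hat U$ solves \eqref{stat} as a distribution in $\lambda$. The inverse found in Step 1 is smooth, so Lemma \ref{Lsym} applies to the Fourier transforms of $U$, $h$, $b$ and $v$.

We write $H^{r,a}(V)$ for the space of functions $f$ with $\jb t^af\in H^r(\R;V)$ (see Appendix \ref{App}), and we omit $V$ when $V=\C^2$.

\begin{lemma}\label{Lmap}
Let $r\in\R$, $0\le a<1/2$ and $0\le\mu<1/4$. The following operators are bounded:
\begin{align}
\Gamma&:H^{r,a}(V_\mu)\to H^{r+\mu-\frac14,a},& NB&:H^{r,a}\to H^{r-\mu+\frac14,a}(V_\mu),\label{m1}\\
\Gamma&:H^{r,1}(V_0)\to H^{r-\frac a2,a},&\Gamma_0&:H^{r,1}(L^2(0,L))\to H^{r-\frac14-\frac a2,a}.\label{m2}
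\end{align}
Moreover, $N$ is bounded on $H^{r,1}(V_0)$, and $G$ is bounded on $H^{r,a}(V_\mu)$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lsym}(a) and Lemma \ref{LA1}(a), a smooth cut-off of these symbols to bounded $\lambda$ gains any number of derivatives. For large $|\lambda|$ we use the factorizations \eqref{fact}. The factors $N$, $NB$, $B^*N$, $P$ and $\Phi$ are covered by Lemma \ref{LA1}(a). By \eqref{W} and Lemma \ref{LA1}(b),(c), the high-frequency part of $W$ maps $H^{r,a}$ to $H^{r-1/2,a}$, and $H^{r,1}$ to $H^{r-1/4-a/2,a}$. Composing these maps gives all the claims.
\end{proof}

Under (H), $S$ has norm at most $m^{-1/2}$ on $L^2(\R;V_0)$. So $\delta_2SG$ and $\delta_2SN$ have norm at most $q/\sqrt m<1$ there, and the operators
\[
\mathcal R_G=(\mathrm{Id}-\delta_2SG)^{-1},\qquad\mathcal R_N=(\mathrm{Id}+\delta_2SN)^{-1}
\]
are bounded on $L^2(\R;V_0)$.

\begin{lemma}\label{Lloop}
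There is $\varepsilon_0\in(0,1)$, depending only on $\alpha,\beta,L,\kappa,\delta_1$, such that the following holds. Assume {\rm(H)}, $1/2\le r\le1$ and $q\Lambda^{r-1/2}<1$. Then:
\begin{enumerate}
\item[(a)] $\mathcal R_G$ is bounded on $H^{r,0}(V_0)$;
\item[(b)] $\mathcal R_N$ is bounded on $H^{r,1}(V_0)$;
\item[(c)] if $r\le3/4$ and $q\le\varepsilon_0\sqrt m$, then $\mathcal R_G$ is bounded on $H^{r-\frac18,\frac38}(V_{3/16})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we show that the Neumann series converges for the equivalent norm of Lemma \ref{LA2}, with $A$ and $A'$ large. Recall that this norm uses the weight $w=(A^2+t^2)^{a/2}$.

(a) Here $w=1$ and $G$ has norm at most $1/\delta_1$. Also, $q\max(m^{-1/2},\Lambda^{r-1/2})<1$.

(b) Here $w^2=A^2+t^2$. Since $tNf=N(tf)+iN'f$, the norm of $N$ on $L^2_w(V_0)$ is at most $1/\delta_1+C/A$. We conclude as in (a).

(c) Here $a=3/8$, and $w^2\asymp A^{2a}+\jb t^{2a}$ with absolute constants. By Lemma \ref{Lmap}, $G$ is bounded on $H^{0,0}(V_{3/16})$ and on $H^{0,a}(V_{3/16})$. So its norm on $L^2_w(V_{3/16})$ is at most a constant $C_0$ that depends only on $\alpha,\beta,L,\kappa,\delta_1$, and not on $A$. Choose $\varepsilon_0\in(0,1)$ with $\delta_1C_0\sqrt{\varepsilon_0}<1$. Since $r\le3/4$, we have $r-\frac58\le\frac12(r-\frac12)$, and therefore
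\[
q\Lambda^{r-\frac58}\le\sqrt q\,\big(q\Lambda^{r-\frac12}\big)^{1/2}<\sqrt{\varepsilon_0}.
\]
Also $qm^{-1/2}\le\varepsilon_0$. Hence $|\delta_2|C_0\max(m^{-1/2},\Lambda^{r-5/8})<1$, as required.
\end{proof}

Fix a smooth $\zeta$ with $\zeta=0$ for $t\le\tau_0/3$ and $\zeta=1$ for $t\ge2\tau_0/3$. In the next two lemmas, $b=\zeta\,(\sigma(\alpha,\cdot),\sigma(\beta,\cdot))$ is the interface stress of $\zeta U$.

\begin{lemma}\label{Lreg}
Assume {\rm(H)}, $1/2\le r\le1$ and $q\Lambda^{r-1/2}<1$. Then $\|b\|_{H^{r-1/4,0}}\lesssim\|\UU_0\|_\DD$. If also $r\le3/4$ and $q\le\varepsilon_0\sqrt m$, then $\|b\|_{H^{r-3/16,\,3/8}}\lesssim\|\UU_0\|_\DD$.
\end{lemma}

\begin{proof}
Every membership below comes with a bound by $C\|\UU_0\|_\DD$. Let $g=g_\zeta$ and $F=F_\zeta$ be given by \eqref{cut}. The strain rate of $\zeta U$ is $\tilde h=\zeta h+\zeta'U_x|_I$, and
\[
g=\delta_2S\tilde h+g^0,\qquad g^0=\delta_2(\zeta Sh-S\tilde h)-\delta_1\zeta'U_x|_I .
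\]
The function $g^0$ vanishes if $t\le\tau_0/3$ or $\theta(t)\ge2\tau_0/3$. By \eqref{short}, $g^0$ and $F$ are $H^1$ in time, with support in a fixed compact set. By \eqref{hform},
\begin{equation}\label{loop}
g=\delta_2SGg+\delta_2SNB\Gamma_0F+f,\qquad f:=g^0+\delta_2SN\LL^{-1}F_x\in H^{1,1}(V_0).
\end{equation}

\textbf{Step 1.} By \eqref{m2} and \eqref{m1}, $\Gamma_0F\in H^{3/4,0}$ and $NB\Gamma_0F\in H^{1,0}(V_0)$. Since $g\in L^2(\R;V_0)$ by \eqref{diss}, Lemma \ref{Lloop}(a) gives $g\in H^{r,0}(V_0)$. Hence $b=\Gamma g+\Gamma_0F\in H^{r-1/4,0}$.

\textbf{Step 2.} Under the additional assumptions, take $a=3/8$ and $\mu=3/16$. Put $g^1=\mathcal R_Nf$ and $g^2=g-g^1$. By Lemma \ref{Lloop}(b), $g^1\in H^{r,1}(V_0)$. Since $r\le3/4$, \eqref{m2} gives
\[
b^1:=\Gamma g^1+\Gamma_0F\in H^{r-\frac3{16},a}.
\]
By \eqref{m1}, $NBb^1\in H^{r-1/8,a}(V_\mu)$. Subtracting $g^1=-\delta_2SNg^1+f$ from \eqref{loop}, we get
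\[
g^2=\delta_2SGg^2+\delta_2SNBb^1 .
\]
Lemma \ref{Lloop}(c) gives $g^2\in H^{r-1/8,a}(V_\mu)$, and then \eqref{m1} gives $\Gamma g^2\in H^{r-3/16,a}$. Since $b=b^1+\Gamma g^2$, the proof is finished.
\end{proof}

\begin{lemma}\label{Ldec}
Assume {\rm(H)}, and let $b\in H^{\nu,a}$ with $\nu,a\in[0,1]$. Then, with $p=1+2a+4\nu$,
\[
E(t)\lesssim t^{-p}\big(E(0)+\|b\|_{H^{\nu,a}}^2\big),\qquad t>0 .
\]
\end{lemma}

\begin{proof}
Let $\zeta_1\in C_c^\infty(1,4)$ equal $1$ on $[2,3]$. For $T\ge\max(1,2\tau_1)$ put $\zeta_T(t)=\zeta_1(t/T)$. The interface stress of $\zeta_TU$ is $\zeta_Tb$. By \eqref{cut}, \eqref{diss} and the monotonicity of $E$,
\[
\|g_{\zeta_T}\|_{L^2}^2\lesssim E(T),\qquad\|F_{\zeta_T}\|_{L^2}^2\lesssim T^{-1}E(T).
\]
Also $\|\zeta_Tb\|_{H^\nu}\lesssim T^{-a}\|b\|_{H^{\nu,a}}$. Let $R\ge1$. We integrate the square of the first bound in \eqref{pt1} over $\lambda$. For $|\lambda|\le R$ we estimate the interface stress by the second bound in \eqref{pt1}, and for $|\lambda|>R$ by its $H^\nu$ norm. This gives
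\[
\int_{2T}^{3T}\big(\|(U,U_t)\|_\HH^2+\|h\|^2\big)dt\lesssim\Big(R^{\frac12}+\frac RT\Big)E(T)+R^{-2\nu}T^{-2a}\|b\|_{H^{\nu,a}}^2 .
\]
The left side dominates a constant times $\int_{2T+\tau_1}^{3T}E\,dt\ge\frac T2E(3T)$. Take $R=\epsilon^2T^2$ with $0<\epsilon<1$. For large $T$,
\[
E(3T)\le C\epsilon E(T)+C_\epsilon T^{-p}\|b\|_{H^{\nu,a}}^2,
\]
where $C$ does not depend on $\epsilon$. Fix $\epsilon$ with $3^pC\epsilon\le1/2$. Then $\mathcal E(T)=T^pE(T)$ satisfies $\mathcal E(3T)\le\frac12\mathcal E(T)+C'\|b\|^2_{H^{\nu,a}}$ for large $T$. The result follows by iteration.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{Tpoly}.} The inequality $q\Lambda^{r-1/2}<1$ means $r<\frac12+\gamma$. In case (i), take $r=\max(\frac12,\frac p4)$. Lemmas \ref{Lreg} and \ref{Ldec}, with $(\nu,a)=(r-\frac14,0)$, give the exponent $4r\ge p$. In case (ii), take $r=\max(\frac12,\frac{p-1}4)\le\frac34$. The same lemmas, with $(\nu,a)=(r-\frac3{16},\frac38)$, give the exponent $1+4r\ge p$. For $t\le1$ we use $E(t)\le E(0)$. \hfill$\square$

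\section{Optimality of the decay rates}\label{S3}

\subsection{General delays}

\begin{Theorem}\label{Tfour}
Under {\rm(H)}, estimate \eqref{decay} is false for every $p>4$.
\end{Theorem}

Both lower bounds rest on the next lemma, which shows that a wave in the elastic part can only leave it slowly. For $n\ge1$ put $\omega_n=c_1n\pi/\alpha$ and
\[
Z_n(t)=\int_0^\alpha\Big(U_t\sin\frac{n\pi x}\alpha+ic_1U_x\cos\frac{n\pi x}\alpha\Big)dx .
\]
Let $v_1=-U_t(\alpha,\cdot)$ be the first component of $v$, extended by $0$ to $t<0$. Fix $\vartheta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put $\vartheta_T(t)=\vartheta(t/T)$.

\begin{lemma}\label{Lper}
Assume {\rm(H)}. For $T\ge1$, every solution of \eqref{sys} and every $f\in H^{1/4}(\R)$ satisfy
\begin{gather}
\sum_{n\ge1}\big|Z_n(0)-ic_1(-1)^n\,\widehat{\vartheta_Tv_1}(\omega_n)\big|^2\lesssim E(T),\label{per1}\\
\sum_{n\ge1}n^{\frac12}\big|\widehat{\vartheta_Tf}(\omega_n)\big|^2\lesssim T\|f\|_{H^{1/4}}^2 .\label{per2}
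\end{gather}
\end{lemma}

\begin{proof}
The wave equation on $(0,\alpha)$ gives $Z_n'=i\omega_nZ_n-ic_1(-1)^nv_1$. Multiply by $\vartheta_Te^{-i\omega_nt}$ and integrate over $(0,\infty)$. The expression inside the modulus in \eqref{per1} equals $-\int_T^{2T}\vartheta_T'e^{-i\omega_nt}Z_n\,dt$. By Bessel's inequality, $\sum_n|Z_n(t)|^2\lesssim E(t)$, and \eqref{per1} follows.

For $\Psi=\widehat{\vartheta_Tf}$ we have
\[
|\Psi(\omega_n)|^2\lesssim\int_{\omega_n}^{\omega_{n+1}}\big(T|\Psi|^2+T^{-1}|\Psi'|^2\big)d\lambda .
\]
Multiply by $n^{1/2}$ and sum. Since $\|\vartheta_Tf\|_{H^{1/4}}+T^{-1}\|t\vartheta_Tf\|_{H^{1/4}}\lesssim\|f\|_{H^{1/4}}$, we obtain \eqref{per2}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{Tfour}.} Take $U_0=0$, $f_0=0$ and $U_1=\varphi_1(x)\sin(n\pi x/\alpha)$, where $\varphi_1\in C_c^\infty(0,\alpha/2)$ is nonnegative and not zero. For large $n$ we have $E(0)\lesssim1$, $\|\UU_0\|_\DD\lesssim n$ and $|Z_n(0)|\gtrsim1$.

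For $t\le T_1/2$ the solution is a free wave that vanishes on $[\alpha,L]$. Take a cut-off $\zeta$ as in \eqref{cut}, equal to $1$ for $t\ge T_1/2$. Then $\zeta U$ and $U$ have the same interface velocity $v$. Moreover $\|g_\zeta\|_{L^2}+\|F_\zeta\|_{H^{0,1}}\lesssim1$. Lemma \ref{Lmap} gives $\|b\|_{H^{-1/4}}\lesssim1$, and then \eqref{pt2} gives $\|v\|_{H^{1/4}}\lesssim1$. By Lemma \ref{Lper}, $1\lesssim E(T)+Tn^{-1/2}$. For $T=cn^{1/2}$ with $c$ small, we get $E(T)\gtrsim1\gtrsim T^{-4}\|\UU_0\|_\DD^2$. \hfill$\square$

\subsection{Periodic delays}
In this subsection we add the following hypothesis:
\begin{equation}\tag{H1}
\begin{gathered}
\tau\in C^\infty(\R)\text{ has a period }\tau_*>0,\text{ and there is }t_*\in(0,\tau_*)\text{ such that}\\
\tau(t)=\tau_*-(\Lambda-1)(t-t_*)\quad\text{for $t$ near }t_* .
\end{gathered}
\end{equation}
Such delays exist for all $\tau_*>0$ and $0<m<1<\Lambda$. Indeed, choose a smooth $\tau_*$-periodic function $\theta'$ with mean $1$ and values in $[m,\Lambda]$, equal to $\Lambda$ near $t_*$. Integrate it with $\theta(t_*)=t_*-\tau_*$. Since $\theta$ maps $[t_*,t_*+\tau_*)$ onto $[t_*-\tau_*,t_*)$, the periodic function $\tau(t)=t-\theta(t)$ is positive.

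\begin{Theorem}\label{Tlow}
Assume {\rm(H)} and {\rm(H1)}. There is a history $f_0\in C_c^\infty((-\tau(0),0);L^2(I))$ such that the solution with data $(0,0,f_0)\in\DD$ satisfies
\[
\limsup_{t\to\infty}\,t^pE(t)=\infty\qquad\text{for every }p>3+4\gamma .
\]
\end{Theorem}

We first construct a train of pulses. Put $t_j=t_*+(j-1)\tau_*$. On a neighbourhood of $t_j$ of fixed size,
\begin{equation}\label{aff}
\theta(t)=t_{j-1}+\Lambda(t-t_j).
\end{equation}
Note that $\theta(0)<\theta(t_1)=t_0<0$. We fix the following objects:
\begin{itemize}
\item a cut-off $\zeta_0\in C_c^\infty(\theta(0),0)$ equal to $1$ near $t_0$;
\item a function $\phi\ne0$ with $\hat\phi\in C_c^\infty(1,\Lambda)$;
\item a nonnegative function $\varphi\in C_c^\infty(0,1)$ that is not zero;
\item an integer $M\ge1$ with $q\Lambda^{M-1/2}>1$, and a number $\epsilon\in(0,1)$.
\end{itemize}
For an integer $J\to\infty$, set
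\[
\lambda_j=\Lambda^{\epsilon J+j},\qquad R=\lambda_J,\qquad\xi=A_0R^{1/2},\qquad\Theta=q^J\Lambda^{-J/2}R^{-1/4},
\]
where the constant $A_0\ge1$ is chosen in Lemma \ref{Lemit}. Since $q=\Lambda^{-\gamma}$ and $\Lambda^J\le R$,
\begin{equation}\label{Theta}
\Theta^2\ge R^{-\frac32-2\gamma}.
\end{equation}
Let $\psi_0(x)=\xi^{1/2}\varphi(\xi(x-\alpha))$ and $\psi=\xi^{-2M}\LL^M\psi_0$, so that $\|\psi\|\asymp1$. Define $h_0(t)=\lambda_0^{1/2}\phi(\lambda_0(t-t_0))\psi$ and, for $1\le j\le2J$,
\[
g_j(t)=\delta_2h_{j-1}\big(t_{j-1}+\Lambda(t-t_j)\big),\qquad h_j=-Ng_j,\qquad v^j=B^*h_j .
\]
By induction,
\begin{equation}\label{hj}
\hat h_j(\lambda_j\eta)=\Big(-\frac{\delta_2}{\delta_1}\Big)^j\Lambda^{-\frac j2}\lambda_j^{-\frac12}e^{-i\lambda_j\eta t_j}\hat\phi(\eta)\,\Pi_j(\eta)\psi,\qquad\Pi_j(\eta)=\prod_{l=1}^j\delta_1N(\lambda_l\eta).
\end{equation}
In particular, the $\hat h_j$ are supported in the disjoint intervals $(\lambda_j,\lambda_{j+1})$. By Lemma \ref{Lsym}(a),(b), $\|\Pi_j\|\le1$ and $\|\partial_\eta^k\Pi_j\|\le C_kJ^k$ on $[1,\Lambda]$. Integration by parts in $\eta$ gives
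\begin{equation}\label{loc}
\|h_j(t)\|\le C_kJ^k\lambda_0^{1/2}\jb{\lambda_j(t-t_j)}^{-k}\qquad(0\le j\le2J,\ k\ge0).
\end{equation}
Since $\lambda_j\ge R^{\epsilon/2}$, the $L^1$ and $L^2$ norms of $h_j$ outside any fixed neighbourhood of $t_j$ are $O(R^{-\infty})$, that is, $O(R^{-k})$ for every $k$.

\begin{lemma}\label{Lemit}
If $A_0$ is large enough, then for all large $J$,
\begin{equation}\label{emit1}
\sum_{j=1}^{2J}\lambda_j\sup|\widehat{v^j}|^2\lesssim\Theta^2,
\end{equation}
and the first component of $v^J$ satisfies
\begin{equation}\label{emit2}
\big|\widehat{v^J_1}(R\eta)\big|\gtrsim\Theta R^{-\frac12}|\hat\phi(\eta)| .
\end{equation}
\end{lemma}

\begin{proof}
Let $1\le j\le J$ and $\eta\in[1,\Lambda]$. Until $A_0$ is fixed, the constants do not depend on it. We have $\Pi_j(\eta)=\pi_j(\LL^{-1})$, where
\[
\pi_j(y)=\prod_{l=1}^j\frac{\delta_1}{\mu_l+i\lambda_l\eta y},\qquad\mu_l=\delta_1+\frac{\kappa_2}{i\lambda_l\eta}.
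\]
For $y\ge0$, each denominator has real part $\delta_1$. Also $\sum_{l\le j}\lambda_l\lesssim\lambda_j$. Hence $|\pi_j^{(n)}(y)|\le C_n\lambda_j^n$ for $y\ge 0$, and Taylor's formula gives
\[
\pi_j(y)=\sum_{n=0}^Ms_ny^n+\mathsf r(y),\qquad|\mathsf r(y)|\lesssim\min\big\{(\lambda_jy)^M,(\lambda_jy)^{M+1}\big\}\le(\lambda_jy)^{M+\frac14}.
\]
The top coefficient is
\[
s_M=\pi_j(0)(-i\eta)^M\sum_{1\le l_1\le\dots\le l_M\le j}\frac{\lambda_{l_1}\cdots\lambda_{l_M}}{\mu_{l_1}\cdots\mu_{l_M}} .
\]
Since $\mu_l=\delta_1+O(1/\lambda_l)$, we have $\pi_j(0)=1+O(1/\lambda_0)$, and every term of the sum has argument $O(1/\lambda_0)$. Thus $|s_M|\asymp\lambda_j^M$.

The function $\psi_0$ has compact support in $I$, and the range of $B$ consists of affine functions. So $B^*\LL^{-n}\psi=0$ for $0\le n<M$, and
\[
B^*\Pi_j\psi=s_M\xi^{-2M}B^*\psi_0+B^*\mathsf r(\LL^{-1})\psi .
\]
Both $B^*\psi_0$ and its first component have modulus $\asymp\xi^{-1/2}$. Since $|(\psi_0,e_k)|\lesssim\xi^{-1/2}\min(1,k/\xi)$,
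\[
|B^*\mathsf r(\LL^{-1})\psi|\lesssim\Big(\frac{\lambda_j}{\xi^2}\Big)^M\lambda_j^{\frac14}\sum_{k\ge1}k^{-\frac32}\xi^{-\frac12}\min\Big(1,\frac k\xi\Big)\lesssim\Big(\frac{\lambda_j}{\xi^2}\Big)^{M+\frac14}\xi^{-\frac12}.
\]
As $\lambda_j/\xi^2\le A_0^{-2}$, we can fix $A_0$ so that the main term dominates. Then both $B^*\Pi_j\psi$ and its first component have modulus $\asymp\Lambda^{M(j-J)}R^{-1/4}$. With \eqref{hj}, this gives \eqref{emit2} and
\[
\lambda_j^{1/2}\sup|\widehat{v^j}|\lesssim\Theta\,\big(q\Lambda^{M-\frac12}\big)^{j-J}\qquad(1\le j\le J).
\]
For $j>J$, Lemma \ref{Lsym}(b) gives $|B^*\Pi_j\psi|\lesssim\lambda_j^{-1/4}\le R^{-1/4}$, and so $\lambda_j^{1/2}\sup|\widehat{v^j}|\lesssim\Theta q^{j-J}$. Summing the two geometric series gives \eqref{emit1}.
\end{proof}

\begin{lemma}\label{Ltrue}
Let $U$ solve \eqref{sys} with $U_0=U_1=0$ and $f_0=\zeta_0h_0$. There is $c>0$ such that, for all large $J$,
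\[
E(cR^{1/2})\gtrsim\Theta^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} We compare the interface velocity with that of the pulse train. Extend $U$ and $f_0$ by zero. Then $U$ solves \eqref{forced} on $\R$, with $F=0$ and $g=\delta_2S(f_0+Gg)\in L^2(\R;V_0)$. Put
\[
g^\flat=\sum_{j=1}^{2J}g_j,\qquad v^\flat=\sum_{j=1}^{2J}v^j=-B^*Ng^\flat,\qquad b^\flat=\Gamma g^\flat .
\]
All frequencies of $g^\flat$ are large, so \eqref{fact} gives $b^\flat=-WPv^\flat$. By \eqref{W}, $\int_{\lambda_j}^{\lambda_{j+1}}\|W\|^2d\lambda\lesssim\lambda_j^{3/2}$. Hence \eqref{emit1} and Lemma \ref{Lsym} give
\begin{equation}\label{bflat}
\|NBb^\flat\|_{L^2}+\|Kb^\flat\|_{H^{1/4}}\lesssim\|b^\flat\|_{H^{-1/4}}\lesssim\Theta .
\end{equation}
Since $Gg^\flat=\sum_{j=1}^{2J}h_j+NBb^\flat$, the difference $g^\sharp=g-g^\flat$ satisfies
\[
g^\sharp=\delta_2SGg^\sharp+\delta_2SNBb^\flat+\delta_2Sh_{2J}+\Big[\delta_2S(f_0-h_0)+\sum_{j=1}^{2J}(\delta_2Sh_{j-1}-g_j)\Big].
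\]
By \eqref{aff}, the $j$-th term of the sum vanishes near $t_j$, and $f_0-h_0$ vanishes near $t_0$. By \eqref{loc}, the bracket is $O(R^{-\infty})$ in $L^2$, which is $O(\Theta)$ by \eqref{Theta}. By \eqref{hj} and $R\le\Lambda^{2J}$, we have $\|h_{2J}\|_{L^2}\lesssim q^{2J}\Lambda^{-J}\le\Theta$. As $\mathcal R_G$ is bounded on $L^2$, we conclude that $\|g^\sharp\|_{L^2}\lesssim\Theta$.

By \eqref{pt1} and \eqref{pt2}, the interface velocity produced by $g^\sharp$ is $O(\Theta)$ in $H^{1/4}$. By \eqref{fact}, the one produced by $g^\flat$ is $v^\flat+Kb^\flat$. Thus \eqref{bflat} gives
\begin{equation}\label{close}
\|v-v^\flat\|_{H^{1/4}}\lesssim\Theta .
\end{equation}

\textbf{Step 2.} Fix an interval $[\eta_1,\eta_2]$, with $\eta_1<\eta_2$, on which $\hat\phi$ does not vanish. Let $\mathcal N$ be the set of $n$ with $\omega_n/R\in[\eta_1,\eta_2]$. It has $\asymp R$ elements, each of size $\asymp R$. At these frequencies $\widehat{v^\flat}=\widehat{v^J}$, so \eqref{emit2} gives
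\[
\sum_{n\in\mathcal N}\big|\widehat{v_1^\flat}(\omega_n)\big|^2\gtrsim\Theta^2 .
\]
Let $T=cR^{1/2}$. Since $t_{2J}=O(\log R)$, \eqref{loc} shows that $(1-\vartheta_T)v^\flat$ is $O(R^{-\infty})$ in $L^1$. Now write $\vartheta_Tv_1^\flat=\vartheta_Tv_1-\vartheta_T(v_1-v_1^\flat)$. Apply \eqref{per1}, with $Z_n(0)=0$, to the first term, and apply \eqref{per2} and \eqref{close} to the second. We obtain
\[
\Theta^2\le CE(T)+CTR^{-\frac12}\Theta^2+O(R^{-\infty}),
\]
with $C$ independent of $c$. It remains to take $c=1/(2C)$ and to use \eqref{Theta}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{Tlow}.} Let $\mathcal F$ be the Fr\'echet space of smooth $L^2(I)$-valued functions supported in $\operatorname{supp}\zeta_0$. Fix $p>3+4\gamma$. For the data $(0,0,f_0)$, the maps $f_0\mapsto t^{p/2}E(t)^{1/2}$, $t\ge1$, are continuous seminorms on $\mathcal F$. Suppose that they are pointwise bounded on a non-meagre set. By the Banach--Steinhaus theorem, there are $k$ and $C$ such that
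\[
t^pE(t)\le C\|f_0\|^2_{H^k(\R;L^2(I))}\qquad(t\ge1,\ f_0\in\mathcal F).
\]
Take $f_0=\zeta_0h_0$, whose $H^k$ norm is $O(\lambda_0^k)=O(R^{\epsilon k})$. Lemma \ref{Ltrue} and \eqref{Theta} give $R^{(p-3-4\gamma)/2}\lesssim R^{2\epsilon k}$ as $J\to\infty$. This is false if $4\epsilon k<p-3-4\gamma$.

Hence $\sup_{t\ge1}t^pE(t)=\infty$ on a residual subset of $\mathcal F$. Intersecting these sets along a sequence $p\downarrow3+4\gamma$ gives the required $f_0$. \hfill$\square$

\medskip
Theorems \ref{Tpoly}, \ref{Tfour} and \ref{Tlow} together give the exact exponent.

\begin{Corollary}\label{Cor}
Assume {\rm(H)}, {\rm(H1)} and $|\delta_2|\le\varepsilon_0\sqrt m\,\delta_1$. The supremum of the exponents $p$ for which \eqref{decay} holds is
\[
\min\Big\{4,\ 3+4\,\frac{\log(\delta_1/|\delta_2|)}{\log\Lambda}\Big\}.
\]
The rate $t^{-4}$ holds if $|\delta_2|\Lambda^{1/4}<\delta_1$ and fails if $|\delta_2|\Lambda^{1/4}>\delta_1$.
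\end{Corollary}

\begin{Remark}
Since $\varepsilon_0$ does not depend on $\Lambda$, we can fix $m<1$ and a small $\delta_2\ne0$, and obtain every exponent in $(3,4]$ by changing only the delay.
\end{Remark}

\begin{Remark}
Theorem \ref{Tlow} is informative even when $3+4\gamma>4$. For a constant delay with $q<1$, its data lie in the domain of every power of the generator $\mathcal A$. Since
\[
\|e^{t\mathcal A}(1-\mathcal A)^{-k}\|\le\|e^{t\mathcal A/k}(1-\mathcal A)^{-1}\|^k\lesssim t^{-2k},
\]
the energy of such data decays faster than every power of $t$. Taking $m$ and $\Lambda$ close to $1$, we see that this property is destroyed by periodic perturbations of the delay that are arbitrarily small in $C^1$.
\end{Remark}

\appendix
\section{Weighted spaces and theorems used}\label{App}

Let $V$ be a Hilbert space, $r\in\R$ and $0\le a\le1$. The space $H^{r,a}(V)$ has the norm $\|\jb t^af\|_{H^r(\R;V)}$. Fix $\varrho\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. We use the standard equivalence
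\begin{equation}\label{equiv}
\|f\|_{H^{r,a}(V)}^2\asymp\sum_{n\in\mathbb Z}\jb n^{2r}\|\varrho(\cdot-n)\hat f\|^2_{H^a(\R;V)} .
\end{equation}
For $a=0,1$ it follows from Plancherel's theorem, and for $0<a<1$ by interpolation. We also use the fact that multiplication by the characteristic function of a half-line is bounded on $H^a(\R)$ for $0\le a<1/2$ \cite[Chapter 1, Theorem 11.4]{LM}. Expansion in an orthonormal basis extends this to $H^a(\R;V)$.

\begin{lemma}\label{LA1}
Let $\mathsf M(\lambda)$ be a $C^1$ family of bounded operators from $V$ to a Hilbert space $\tilde V$. Let $s\in\R$ and $I_n=(n-1,n+1)$.
\begin{enumerate}
\item[(a)] If $\|\mathsf M\|+\|\mathsf M'\|\lesssim\jb\lambda^s$, then $\mathsf M:H^{r,a}(V)\to H^{r-s,a}(\tilde V)$ is bounded for $0\le a\le1$.
\item[(b)] If $\|\mathsf M\|_{L^\infty(I_n)}+\|\mathsf M'\|_{L^1(I_n)}\lesssim\jb n^s$, the same holds for $0\le a<1/2$.
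\item[(c)] If $V=\tilde V=\C^2$, $0\le a\le1$ and $\|\mathsf M\|_{H^a(I_n)}\lesssim\jb n^s$, then $\mathsf M:H^{r,1}\to H^{r-s,a}$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{equiv}, it is enough to estimate in $H^a$ the product of $\mathsf M$ with $\varrho(\cdot-n)\hat f$. For (a), interpolate between $a=0$ and $a=1$. For (b), write
\[
\mathsf M(\lambda)=\mathsf M(n-1)+\int_{I_n}\chi_{(y,\infty)}(\lambda)\,\mathsf M'(y)\,dy\qquad(\lambda\in I_n)
\]
and use the result on half-lines. For (c), use that functions in $H^1$ are pointwise multipliers of $H^a$.
\end{proof}

Let $A,A'\ge1$ and $w(t)=(A^2+t^2)^{a/2}$. Let $L^2_w(V)$ be the space with norm $|f|_w=\|wf\|_{L^2(\R;V)}$. For $0<r<1$ define
\[
\|f\|_*^2=[f]^2+A'|f|_w^2,\qquad[f]^2=\int_{-1}^1\frac{|f(\cdot+y)-f|_w^2}{|y|^{1+2r}}\,dy .
\]
For $r=1$ take $[f]=|f'|_w$ instead. Since $|w'|\le w$, the Gagliardo description of $H^r$ shows that $\|\cdot\|_*$ is an equivalent norm on $H^{r,a}(V)$.

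\begin{lemma}\label{LA2}
Let $0<r\le1$ and $0\le a\le1$. The norm of a Fourier multiplier for $\|\cdot\|_*$ is at most its norm on $L^2_w(V)$. Under {\rm(H)}, for every $\epsilon>0$ and all large $A,A'$,
\[
\|Sf\|_*\le\Big(\max\big(m^{-\frac12},\Lambda^{r-\frac12}\big)+\epsilon\Big)\|f\|_* .
\]
\end{lemma}

\begin{proof}
Fourier multipliers commute with translations and with differentiation, which gives the first claim. Put $k_A=1+\tau_1/A$. Then $w(t)\le k_Aw(\theta(t))$, and a change of variables gives
\[
|Sf|_w\le k_Am^{-1/2}|f|_w,\qquad|(Sf)'|_w\le k_A\Lambda^{1/2}|f'|_w .
\]
This settles the case $r=1$.

For $r<1$, fix $0<d\le1/\Lambda$ and write $[Sf]^2$ as a double integral over $|t-t'|<1$. The region $|t-t'|\ge d$ contributes at most $C_d|f|_w^2$, uniformly in $A$. In the region $|t-t'|<d$, substitute $s=\theta(t)$ and $s'=\theta(t')$. Since $\theta'$ is Lipschitz and at least $m$,
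\[
\frac{dt\,dt'}{|t-t'|^{1+2r}}\le(1+Cd)\,\theta'(t)^{2r-1}\frac{ds\,ds'}{|s-s'|^{1+2r}},\qquad|s-s'|<1 .
\]
Moreover $(\theta')^{2r-1}\le\max(m^{-1},\Lambda^{2r-1})$. Hence
\[
[Sf]^2\le k_A^2(1+Cd)\max(m^{-1},\Lambda^{2r-1})\,[f]^2+C_d|f|_w^2 .
\]
Choose $d$ small, and then $A$ and $A'$ large.
\end{proof}

\end{document}
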